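\documentclass[10pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\bm}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\s}{\mathfrak{s}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Null}{Null}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textit{Proof.}\ }{\hfill$\square$\par\medskip}

\title{Twelve Sevenths of a Bearing per Robot:\\
The Sensing Cost of Angle Rigidity in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many measurements a multi-robot network in $\R^3$ can save by relying on angle rigidity instead of body-frame bearing rigidity.
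Infinitesimal bearing rigidity of $N\geq3$ robots requires $3N-3$ directed bearings.
First, we prove that the minimum for infinitesimal angle rigidity is exactly $\lceil 12N/7\rceil-2$, plus one if $N\equiv4 \pmod 7$.
It is attained at all generic configurations with about one robot in seven sensing, and it follows from an exact formula for every prescribed number of sensing robots.
Then, for $N\geq13$ and generic configurations, we show that at most two more bearings suffice for the angles to determine the positions uniquely, up to a similarity.
Finally, we consider large teams that are equidistributed in the unit cube, with any fixed sensing range and field of view.
For suitably chosen camera orientations and bearings, the exact minimum is attained with bounded degrees and with an angle rigidity eigenvalue bounded below independently of $N$.
\end{abstract}

\section{Introduction}

A team of robots can recover its shape from the directions in which its members see one another.
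\textit{Bearing rigidity} describes when these directions are sufficient, whether they are expressed in a common frame \cite{Zhao} or in the robots' body frames \cite{Michieletto}.
\textit{Angle rigidity} \cite{Jing} uses only the angles between directions measured by the same robot, so that orientations need not be recovered.
In either case, each bearing is a teammate that some camera must detect, identify and keep in view.
The number of bearings is therefore a basic measure of the cost of localization.

Presenza, Colombo, Mas and Giribet \cite{Source} recently related the two notions for directed sensing graphs.
They proved that a non-degenerate framework in $\mathrm{SE}(3)$ is infinitesimally bearing rigid if and only if it is infinitesimally angle rigid and every robot measures two independent bearings.
Thus, angle rigidity allows some cameras to be released for other tasks, a freedom that is also used in \cite{Pose}.
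They further proposed the angle rigidity eigenvalue as a measure of the quality of a network.
These results show that there is a saving, but not how large it can be.

For undirected graphs in the plane, the sparsest angle rigid topologies are known: they are the Laman graphs, both infinitesimally \cite{Jing} and globally \cite{Huang}.
There, every robot senses.
In a directed graph, one must also decide how many robots should sense, and in $\R^3$ neither extreme is best for a large team.
If all $N$ robots sense, then $3N-3$ bearings are needed.
If only two do, as at the end of the first simulation in \cite{Source}, then at least $2N-4$ are needed.

The closest counting results come from computer vision.
Comparing unknowns with constraints is the standard first step in classifying minimal reconstruction problems with missing data \cite{Oskarsson,Duff}, and our two elementary building blocks are infinitesimal forms of the five-point and three-point pose problems \cite{Nister,Haralick}.
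Trager, Osserman and Ponce \cite{Trager} found the least number of fundamental matrices that determine a set of projective cameras.
In our problem the total number of agents is fixed, each may serve as a camera, a landmark or both, and individual observations are counted.

Our first contribution is the exact minimum number of bearings for infinitesimal angle rigidity of $N\geq3$ robots in $\R^3$, of which $m$ sense.
The best choice is $m\approx N/7$, and it needs $b(N)=12N/7+O(1)$ bearings.
Hence, passing from bearing rigidity to angle rigidity saves asymptotically three sevenths of the measurements, and no more.
To our knowledge, this minimum had not been determined before.

A network with no redundancy may be ambiguous or badly conditioned, so it is natural to ask whether stronger requirements raise the constant $12/7$.
Our second contribution shows that uniqueness does not: for $N\geq13$ and generic positions, $b(N)+2$ bearings suffice for global angle rigidity.
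Our third contribution shows that conditioning does not either.
For large equidistributed teams in the unit cube, and any fixed range and field of view, one can orient the cameras and select exactly $b(N)$ visible bearings so that the degrees are bounded and the rigidity eigenvalue stays above a positive constant.
For distance measurements in $\R^d$, bounded-degree graphs with such a spectral gap were constructed in \cite{Lew}.
Those graphs have linearly many redundant edges, and the positions are chosen freely.
We note that our second and third contributions use different graphs.

Section \ref{sec:prelim} fixes the notation and introduces the building blocks.
Section \ref{sec:count} determines the minimum number of bearings.
Uniqueness is treated in Section \ref{sec:global} and the rigidity eigenvalue in Section \ref{sec:eigen}.
Section \ref{sec:conclusions} lists the questions that remain.

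\section{Preliminaries and Notation}
\label{sec:prelim}

We follow the model of \cite{Source}.
A \textit{framework} $(\G,\bm p)$ consists of a directed graph $\G=(\mathcal V,\E)$ on $N\geq3$ robots and distinct positions $p_i\in\R^3$.
An edge $(i,j)$ is a bearing to $j$ measured by $i$, and $\mathcal O_i\coloneqq\{j:(i,j)\in\E\}$.
As in \cite{Pose}, robot $i$ is \textit{sensing} if $|\mathcal O_i|\geq2$ and \textit{free} otherwise.
We write $p_{ij}\coloneqq p_j-p_i$, $d_{ij}\coloneqq\|p_{ij}\|$, $\beta_{ij}\coloneqq p_{ij}/d_{ij}$ and $P_{ij}\coloneqq I-\beta_{ij}\beta_{ij}^\top$.
A configuration is \textit{generic} if its coordinates are algebraically independent over $\mathbb Q$, which holds almost everywhere.

Infinitesimal similarities form the seven-dimensional space $\s$ of vector fields
\[
\xi(q)=\kappa q+\omega\times q+\tau,\qquad \kappa\in\R,\quad \omega,\tau\in\R^3 .
\]
The dilation about $c$ is $\sigma_c(q)\coloneqq q-c$.
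Dilations about three non-collinear points are linearly independent.

\subsection{Angle Rigidity}

Robot $i$ obtains $\alpha_{ijk}\coloneqq\beta_{ij}^\top\beta_{ik}$ for every pair $\{j,k\}\subseteq\mathcal O_i$.
The Jacobian of these functions is the \textit{angle rigidity matrix} $A=A_\G(\bm p)$, given by
\begin{equation}
(A\bm v)_{ijk}=\beta_{ik}^\top\dot\beta_{ij}+\beta_{ij}^\top\dot\beta_{ik},
\qquad \dot\beta_{ij}\coloneqq P_{ij}(v_j-v_i)/d_{ij}.
\label{eq:A}
\end{equation}

\begin{definition}
A framework is infinitesimally angle rigid (IAR) if $\Null A$ equals $\mathcal T\coloneqq\{[\xi(p_i)]_{i\in\mathcal V}:\xi\in\s\}$.
It is globally angle rigid if every framework $(\G,\bm p')$ with the same angles is its image under a similarity, reflections included.
\end{definition}

Being IAR is equivalent to $\operatorname{rank}A=3N-7$, and to the positivity of the \textit{angle rigidity eigenvalue} $\lambda_8(A^\top A)$.
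Eigenvalues are numbered in increasing order.

\subsection{Networks and States}

In the constructions it is convenient to keep track of the angular velocities of the sensing robots.
A \textit{network} is a framework with at least one edge and no robot of out-degree one, except that non-adjacent robots are allowed to share a position.
Such coincidences will always be removed at the end.
A \textit{state} $\bm x$ assigns $v_i\in\R^3$ to every robot and $\omega_i\in\R^3$ to every sensing robot.
Its \textit{residuals} are
\[
(M\bm x)_{ij}\coloneqq P_{ij}(v_j-v_i)-\omega_i\times p_{ij},\qquad (i,j)\in\E .
\]
If all robots sense, then $M$ is the bearing rigidity matrix of \cite{Source}, with each block row multiplied by an invertible matrix.

A field $\xi\in\s$ defines the state $[\xi]$ with $v_i=\xi(p_i)$ and $\omega_i=\omega$.
We say that a robot \textit{follows} $\xi$ if its entries in $\bm x$ and $[\xi]$ agree.
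A sensing robot $i$ always follows some $\xi$, which is unique up to a multiple of $\sigma_{p_i}$, and then
\begin{equation}
(M\bm x)_{ij}=P_{ij}\big(v_j-\xi(p_j)\big).
\label{eq:follow}
\end{equation}
The states $[\xi]$ form a seven-dimensional subspace of $\Null M$.
The network is \textit{rigid} if they exhaust it.

\begin{proposition}
\label{prop:generic}
The graph of a rigid network is rigid and IAR at every generic configuration.
\end{proposition}
\begin{proof}
The entries of $M$ are rational functions of $\bm p$ over $\mathbb Q$, so its rank is maximal at generic configurations.
At such a configuration, Lemma \ref{lem:lift} in the Appendix extends every $\bm v\in\Null A$ to a state in $\Null M$.
Hence $\bm v\in\mathcal T$.
\end{proof}

\subsection{Links and Extensions}

We enlarge networks by attaching \textit{blocks}.
A block is a set of new robots together with new edges, each incident to a new robot and none leaving an old free robot.
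It is \textit{pinned} if the new entries of a state vanish whenever the old entries and the new residuals do.
Attaching a pinned block preserves rigidity, as one sees by subtracting $[\xi]$ from a null state.

A \textit{link} between sensing robots at $c\neq c'$ is a new free robot that both observe, at a point $q$ off the line $cc'$.
Suppose that the two robots follow $\xi$ and $\xi'$.
By \eqref{eq:follow}, the two residuals vanish for some velocity of the link if and only if
\begin{equation}
\ell^q_{c,c'}(\xi-\xi')=0,\qquad\text{where}\quad \ell^q_{c,c'}(\eta)\coloneqq\det[\,q-c,\ q-c',\ \eta(q)\,].
\label{eq:link}
\end{equation}
This velocity is then unique, so a link is a pinned block.
Equation \eqref{eq:link} is the linearized epipolar constraint.

\begin{lemma}
\label{lem:five}
Let $c\neq c'$ and let $U\subseteq\R^3$ be open and nonempty.
The functionals $\ell^q_{c,c'}$, $q\in U$, span the five-dimensional annihilator of $\spn\{\sigma_c,\sigma_{c'}\}$.
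Moreover, for $\nu\in\{0,1,2\}$, there is a rigid network, called a $\nu$-base, formed by sensing robots at $c$ and $c'$, $\nu$ edges between them, and $5-2\nu$ links in $U$.
\end{lemma}
\begin{proof}
After a similarity, $c=0$ and $c'=e_3$. For $q=(x,y,z)$,
\[
\ell^q_{c,c'}(\xi)=\tau_2x-\tau_1y+\omega_3(x^2+y^2)-\omega_1xz-\omega_2yz .
\]
This vanishes on $U$ if and only if $\omega=0$ and $\tau_1=\tau_2=0$, which proves the first claim.

Now let $\xi$ be the difference of the fields followed by the two sensing robots in a null state.
The two possible edges between them impose $\tau_1=\tau_2=0$ and $\tau_1+\omega_2=\tau_2-\omega_1=0$, respectively.
Thus, $\nu$ edges give $2\nu$ independent members of the annihilator, which we complete to a basis by $5-2\nu$ links.
Then $\xi\in\spn\{\sigma_c,\sigma_{c'}\}$, so both robots follow a common field, and the links follow it too.
\end{proof}

Given points $c,q_1,q_2,q_3$, put $u_a\coloneqq q_a-c$ and $g_{ab}\coloneqq u_a^\top(u_a-u_b)$.
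We call these points \textit{regular} if the $u_a$ are linearly independent and $g_{12}g_{23}g_{31}+g_{21}g_{32}g_{13}\neq0$.
For example,
\begin{equation}
u_1=H_1e_1+H_3e_3,\qquad u_2=u_1+h_1e_1,\qquad u_3=u_1+h_2e_2
\label{eq:example}
\end{equation}
gives regular points whenever $H_1,H_3,h_1,h_2$ and $H_1+h_1$ are nonzero, because $g_{13}=0$ and $g_{12}g_{23}g_{31}=-h_1^2h_2^2H_1(H_1+h_1)$.
Therefore, regularity fails only on the zero set of a nonzero integer polynomial in $(u_1,u_2,u_3)$.

\begin{definition}
For $\nu\in\{0,1,2,3\}$ and regular points $c,q_1,q_2,q_3$, a $\nu$-extension adds a sensing robot at $c$ as follows.
For $\nu$ of the indices $a$, it observes an old robot located at $q_a$.
For each other index, two links located at $q_a$ join it to old sensing robots at $c'_a$ and $c''_a$, respectively, where $q_a-c$, $q_a-c'_a$, $q_a-c''_a$ are linearly independent.
\end{definition}

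\begin{lemma}
\label{lem:ext}
A $\nu$-extension is a pinned block with $7-2\nu$ robots and $12-3\nu$ edges.
\end{lemma}
\begin{proof}
Assume that the old entries and the new residuals vanish.
The new sensing robot follows a field $\eta$ with $\kappa=0$.
We claim that $\eta(q_a)=t_au_a$ for some scalars $t_a$.
For a bearing to an old robot, this is \eqref{eq:follow}.
For a pair of links, \eqref{eq:link} puts $\eta(q_a)$ in both $\spn\{u_a,q_a-c'_a\}$ and $\spn\{u_a,q_a-c''_a\}$, and these planes meet in $\spn\{u_a\}$.

Since $\kappa=0$, we have $(q_a-q_b)^\top(\eta(q_a)-\eta(q_b))=0$, that is, $g_{ab}t_a+g_{ba}t_b=0$.
These three equations have determinant $g_{12}g_{23}g_{31}+g_{21}g_{32}g_{13}\neq0$.
Thus $\eta$ vanishes at three non-collinear points, so $\eta=0$.
The velocities of the links then vanish as well.
\end{proof}

A generically rigid graph admits a $\nu$-extension using any $\nu$ distinct robots and any two distinct sensing robots: take the old positions, $c$ and the remaining $q_a$ jointly generic.
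By Proposition \ref{prop:generic}, the resulting graph is again generically rigid.

\section{The Minimum Number of Bearings}
\label{sec:count}

A sensing robot spends three of its scalar measurements on its unknown orientation, which favors having few of them.
A free robot needs two bearings, that is, four scalar measurements, for only three coordinates.
The fourth is wasted unless there are enough sensing robots whose poses it helps to fix.
The main result of this section shows that these are the only two obstructions.

\begin{theorem}
\label{thm:count}
Let $N\geq3$.
If an IAR framework of $N$ robots in $\R^3$ has $m$ sensing robots, then $m\geq2$ and
\begin{equation}
|\E|\geq\max\left\{2(N-m),\ \left\lceil\frac{3N+3m-7}{2}\right\rceil\right\}.
\label{eq:count}
\end{equation}
For every $2\leq m\leq N$, equality holds for a graph with $m$ sensing robots that is IAR at all generic configurations.
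\end{theorem}
\begin{proof}
\emph{Lower bound:}
Let $i$ be a sensing robot with $k=|\mathcal O_i|$.
Its rows in \eqref{eq:A} depend only on $[\dot\beta_{ij}]_{j\in\mathcal O_i}$, which lies in a space of dimension $2k$.
If two of its bearings are independent, these rows annihilate the three-dimensional subspace $\{[\omega\times\beta_{ij}]_j:\omega\in\R^3\}$.
Otherwise, they are zero.
In both cases their rank is at most $2k-3$.
Hence,
\begin{equation}
3N-7\leq\sum_{i\ \mathrm{sensing}}(2|\mathcal O_i|-3)\leq2|\E|-3m .
\label{eq:rank}
\end{equation}

Next, every free robot $j$ is observed by at least two sensing robots; see also \cite[Lemma 3.9]{Pose}.
If not, choose $i\neq j$ such that no other sensing robot observes $j$.
Set $v_j=\beta_{ij}$ and all other velocities to zero.
Then $A\bm v=0$.
However, $\bm v\notin\mathcal T$, since it changes $d_{ij}$ but not the distance from $i$ to a third robot.
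This gives $|\E|\geq2(N-m)$ and, as $N\geq3$, also $m\geq2$.

\emph{Construction:}
Let $n\coloneqq N-m$.
Each $\nu$-base satisfies $2|\E|=3N+3m-7$, and each $\nu$-extension preserves this equality.
A base has $1$, $3$ or $5$ free robots, and an extension adds $0$, $2$, $4$ or $6$.
Hence, a base followed by $m-2$ extensions attains \eqref{eq:count} for every odd $n\leq6m-7$.

For even $n$ with $2\leq n<6m-7$, add one link to the graph for $n-1$.
This gives $(3N+3m-6)/2$ edges, as required.
For $n=6m-7$ the graph has $2n$ edges, and adding links gives $2n$ edges for every larger $n$.

It remains to treat $n=0$.
In a $2$-base, let the link observe the other two robots.
Its two independent bearings determine its angular velocity, so this triangle with six edges is rigid.
After $N-3$ successive $3$-extensions, there are $3N-3$ edges.
In all cases, Proposition \ref{prop:generic} completes the proof.
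\end{proof}

The last graph is generically infinitesimally bearing rigid.
It is optimal for that property, because the required rank is $6N-7$ and each bearing contributes at most two.
We now optimize over $m$.
For $N=7a+r$ with $0\leq r\leq6$, define
\begin{equation}
b(N)\coloneqq
\begin{cases}
12a+2r-2, & r\leq4,\\
12a+2r-3, & r=5,6.
\end{cases}
\label{eq:b}
\end{equation}
Equivalently, $b(N)=\lceil12N/7\rceil-2$, plus one if $r=4$.

\begin{corollary}
\label{cor:b}
For $N\geq3$, every IAR framework of $N$ robots in $\R^3$ has at least $b(N)$ edges.
Some graph with $b(N)$ edges and out-degrees at most $12$ is IAR at all generic configurations.
\end{corollary}
\begin{proof}
If $m\leq a+1$, the first term in \eqref{eq:count} is at least $12a+2r-2$.
If $m\geq a+2$, the second is at least $12a+\lceil(3r-1)/2\rceil$.
The smaller of these numbers is $b(N)$.

For the construction, define the \textit{chain} $\mathcal H^\nu_m$.
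Start with a $\nu$-base on robots $1$ and $2$.
For $i=3,\dots,m$, add robot $i$ by a $0$-extension with three links to $i-1$ and three links to $i-2$.
The chain has $7(m-1)-2\nu$ robots and $12(m-1)-2-3\nu$ edges.
Its out-degrees are at most $12$, and those of robots $1$ and $m$ are at most $8$.
Now add links between $1$ and $m$.
Adding up to four to $\mathcal H^0_{a+1}$ covers $N\geq7$ with $r\leq4$.
Adding up to one to $\mathcal H^1_{a+2}$ covers $r=5,6$, and adding up to one to $\mathcal H^2_2$ covers $N=3,4$.
\end{proof}

\begin{remark}
The out-degree $12$ cannot be reduced for large $N$.
If all out-degrees are at most $11$, then $2|\mathcal O_i|-3\leq\frac{19}{11}|\mathcal O_i|$.
Thus, \eqref{eq:rank} gives $|\E|\geq\frac{11}{19}(3N-7)$, and $33/19>12/7$.
\end{remark}

\section{Unique Localization}
\label{sec:global}

Infinitesimal rigidity excludes only nearby solutions, and every extension in a chain may introduce a discrete ambiguity.
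Adding a redundant measurement at each step would raise the constant $12/7$.
We show instead that a single robot, observed from both ends of the chain, removes all the ambiguities at once.

\begin{theorem}
\label{thm:global}
For $N\geq13$, some graph on $N$ robots with at most $b(N)+2$ edges is globally angle rigid at every generic configuration in $\R^3$.
If $N\not\equiv0,5\pmod7$, then $b(N)+1$ edges suffice.
No graph with fewer than $b(N)$ edges is globally angle rigid at a generic configuration.
\end{theorem}
\begin{proof}
\emph{Lower bound:}
After multiplication by $d_{ij}d_{ik}$, each row of $A$ is rational in $\bm p$.
Hence, near a generic configuration, $A$ has constant rank.
With fewer than $b(N)$ edges, this rank is below $3N-7$.
The configurations with the same angles then contain a manifold of dimension eight, which cannot lie in one similarity orbit.

\emph{Construction:}
Take $\mathcal H^\nu_m$ with $m\geq3$ and $\nu\in\{0,1\}$, and add a free robot $z$ observed by $1$, $2$ and $m$.
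Then add up to four links if $\nu=0$, or up to one if $\nu=1$.
This covers all $N\geq13$, and the edge counts follow from \eqref{eq:b}.

Let $\bm p$ be generic and let $\bm p'$ have the same angles.
The bearings of a sensing robot $i$ have the same Gram matrix in both configurations.
Hence, there is $Q_i\in\mathrm O(3)$ with $\beta'_{ij}=Q_i\beta_{ij}$ for all $j\in\mathcal O_i$.
If a robot with true position $q$ is observed by $i$ and $j$, the two lines of sight meet in $\bm p'$, and so
\begin{equation}
\det[\,Q_i(q-p_i),\ Q_j(q-p_j),\ p'_j-p'_i\,]=0 .
\label{eq:epi}
\end{equation}
For $2\leq i\leq m$, let $\mathbb F_i$ be the field of real numbers algebraic over the true coordinates of the subchain $\mathcal H^\nu_i$.
The true coordinates of all other robots are algebraically independent over $\mathbb F_i$.

\emph{Step 1: after a similarity, the coordinates of $\mathcal H^\nu_i$ in $\bm p'$ belong to $\mathbb F_i$, for every $i$.}
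We adapt a standard argument from distance rigidity \cite{Jackson}.
Normalize $\bm p'$ so that $p'_1=0$, $p'_2=e_1$, and one link of the base has zero third coordinate.
Let $\mathcal H^\nu_i$ have $n$ robots, and let $\mathbb F\subseteq\mathbb F_i$ be the field generated by the squares of its angle measurements $\alpha$.
These squares are rational functions of the positions.
Their Jacobian at $\bm p$ has rank $3n-7$, because the subchain is IAR and no $\alpha$ vanishes.
Since $\bm p$ is generic, $\mathbb F$ has transcendence degree $3n-7$ over $\mathbb Q$.
But $\mathbb F$ is contained in the field generated by the $3n-7$ unnormalized coordinates of the subchain in $\bm p'$.
These coordinates are therefore algebraic over $\mathbb F$, as claimed.
It follows that $Q_1,\dots,Q_i$ also have entries in $\mathbb F_i$, since each is determined by three independent bearings within $\mathcal H^\nu_i$.

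\emph{Step 2: we may also assume that $p'_i=p_i$ and $Q_i=I$ for $i\in\{1,2,m\}$.}
For distinct $i,j\in\{1,2,m\}$, equation \eqref{eq:epi} is a polynomial equation over $\mathbb F_m$ satisfied by $q=p_z$.
Hence, it holds for all $q$.
Its linear part at $q=p_j$ shows that $Q_ip_{ij}$ is parallel to $p'_{ij}$.
Thus, corresponding angles of the triangles $p_1p_2p_m$ and $p'_1p'_2p'_m$ have equal sines.
By the law of sines the triangles are similar, and we apply a similarity to $\bm p'$ that makes them coincide.

The two sides at $p_i$ are now eigenvectors of $Q_i$.
They are not orthogonal, so they have the same eigenvalue.
Therefore $Q_i\in\{\pm I,\pm J\}$, where $J$ is the linear part of the reflection in the plane of the triangle.
If $Q_i=\pm I$ and $Q_j=\pm J$, then \eqref{eq:epi} gives $\det[y,Jy,p_{ij}]=0$ for all $y$, which is false.
So, after reflecting $\bm p'$ if necessary, all three matrices are $\pm I$.
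The lines of sight to $z$ are then the true ones.
Hence $p'_z=p_z$, and all three signs are positive.

The links of the base are now at their true positions too.
Thus, the similarity applied in this step maps points with coordinates in $\mathbb F_2$ onto the true base, which affinely spans $\R^3$.
Its coefficients lie in $\mathbb F_2$, so the conclusions of Step 1 remain valid.

\emph{Step 3: backward induction.}
Let $3\leq i<m$, and assume that $p'_{i+1}=p_{i+1}$ and $Q_{i+1}=I$.
Let $q$ be the true position of a link between $i$ and $i+1$, and put $y=p_{i+1}$.
Adding the second column of \eqref{eq:epi} to the third gives
\[
\det[\,Q_i(q-p_i),\ q-y,\ q-p'_i\,]=0 .
\]
The coefficients lie in $\mathbb F_i$, and the six coordinates of $(q,y)$ are algebraically independent over $\mathbb F_i$.
So this is an identity in $(q,y)$, which means that $Q_i(q-p_i)\times(q-p'_i)=0$ for all $q$.
The quadratic terms give $Q_i=\pm I$, and then $p'_i=p_i$.
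The link lies on its two true lines of sight, so it is at its true position, and $Q_i=I$.

We conclude that $p'_i=p_i$ and $Q_i=I$ for all sensing robots.
Every free robot lies on two distinct lines of sight, and hence $\bm p'=\bm p$.
\end{proof}

\section{The Rigidity Eigenvalue under Sensing Constraints}
\label{sec:eigen}

We now take conditioning and visibility into account.
As in \cite{Source}, a point $q\neq p_i$ is \textit{visible} to a robot with orientation $R_i$ if
\[
\|q-p_i\|<\rho\qquad\text{and}\qquad (q-p_i)^\top R_ie_1>\|q-p_i\|\cos(\phi/2),
\]
where $\rho$ is the range and $\phi$ is the field of view.
Let $\mathcal C\coloneqq[0,1]^3$.
A sequence of configurations in $\mathcal C$, with $N\to\infty$, is \textit{equidistributed} if the fraction of robots in each axis-parallel box in $\mathcal C$ tends to its volume.
Examples are regular cubic grids and, almost surely, independent uniform positions.

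\begin{theorem}
\label{thm:eigen}
For every $\rho>0$ and $0<\phi<2\pi$, there are constants $\Delta,\lambda_-,\lambda_+>0$ with the following property.
In any equidistributed sequence of configurations of distinct points in $\mathcal C$, every configuration with $N$ large enough admits orientations and a graph such that
\begin{enumerate}
\item[(a)] there are exactly $b(N)$ edges, and $p_j$ is visible to $i$ for every edge $(i,j)$;
\item[(b)] every robot is incident to at most $\Delta$ edges;
\item[(c)] $\lambda_-\leq\lambda_8(A^\top A)\leq\lambda_{3N}(A^\top A)\leq\lambda_+$.
\end{enumerate}
\end{theorem}

The difficulty is that errors cannot be averaged over redundant measurements, because (a) leaves room for almost none.
We first build a network without redundancy that nevertheless averages two motions exactly.
Copies of it, wired along expander graphs, form a well-conditioned backbone.
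The backbone uses a small fraction of the team, and the other robots are attached to it by extensions.

We use the following quantitative notions.
A network is \textit{$\gamma$-stiff} if $\|M\bm x\|\geq\gamma\min_{\xi}\|\bm x-[\xi]\|$ for all states, or equivalently, if $\lambda_8(M^\top M)\geq\gamma^2$.
A block is \textit{$\gamma$-pinned} if, when the old entries vanish, the norm of the new residuals is at least $\gamma$ times that of the new entries.

\begin{lemma}
\label{lem:attach}
Attach any number of disjoint $\gamma$-pinned blocks directly to a $\gamma$-stiff network.
If the result lies in $\mathcal C$ and has degrees at most $\Delta$, then it is $\gamma'$-stiff, where $\gamma'>0$ depends only on $\gamma$ and $\Delta$.
\end{lemma}
\begin{proof}
Subtract a state $[\xi]$ so that $\gamma\|\bm x_{\rm old}\|\leq\|M\bm x\|$.
The new residuals have the form $M_1\bm x_{\rm old}+M_2\bm x_{\rm new}$.
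Here $\|M_1\|$ is bounded in terms of $\Delta$, and $M_2$ is block diagonal with smallest singular value at least $\gamma$.
Therefore $\gamma\|\bm x_{\rm new}\|\leq(1+\|M_1\|/\gamma)\|M\bm x\|$.
\end{proof}

\subsection{An Averaging Gate}

Fix non-collinear points $c_1,c_2,c_3$ and a nonempty open set $U$.
A \textit{station} is a $0$-base at $c_1,c_2$, followed by a $0$-extension at $c_3$, with all links in $U$.
We also require the bearings of each of its three sensing robots to span $\R^3$.
Stations exist, since each requirement holds outside the zero set of a nonzero polynomial in the link positions.
A station is rigid and has $14$ robots and $22$ edges.
In a null state, it follows a unique field.

Consider two stations with sensing positions $(c_a)$ and $(c'_b)$, possibly the same.
For any nonempty open set $U'$,
\begin{equation}
\spn\{\ell^q_{c_a,c'_b}:\ c_a\neq c'_b,\ q\in U'\}=\s^* .
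\label{eq:span}
\end{equation}
Indeed, each $c'_b$ is non-collinear with some two of the $c_a$.
By Lemma \ref{lem:five}, the common kernel lies in $\spn\{\sigma_{c'_b}\}$ for every $b$, so it is zero.
Thus, a new station can be joined to earlier ones by seven links whose functionals form a basis of $\s^*$.
This is a pinned block with $21$ robots and $36$ edges, so it has the optimal ratio $12/7$.

Now fix one station $\mathcal S$.
All its copies will occupy the same positions, and all links will lie in $U$.
A \textit{gate} starts from disjoint copies of $\mathcal S$, called inputs, and adds further copies one at a time in the way just described.
The last copy is the output.
A null state of a gate is determined by the fields of its inputs.
A gate with two inputs \textit{realizes} a linear map $\Phi:\s\to\s$ if input fields $\xi,\xi'$ produce the output field $\xi'+\Phi(\xi-\xi')$.
The next proof does arithmetic with incidence constraints, in the spirit of the classical von Staudt constructions.

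\begin{lemma}
\label{lem:gate}
Some gate realizes $\frac12I$.
\end{lemma}
\begin{proof}
If $\Phi$ is realizable, then so is $I-\Phi$, by exchanging the inputs.
If $\Psi$ is also realizable, then so is $\Psi\Phi$: feed the output and the second input of the first gate into the second gate.

By \eqref{eq:span}, there is a basis $\ell_1,\dots,\ell_7$ of link functionals.
Use them as coordinates on $\s$, and let $E_{ab}$ be the corresponding matrix units.
Let $\ell=\sum_bw_b\ell_b$ be a link functional with $w_a\neq0$.
Join a new copy to the first input through $\ell$, and to the second through the $\ell_b$ with $b\neq a$.
By \eqref{eq:link}, this realizes
\[
\Phi_{a,\ell}\coloneqq\sum_b\frac{w_b}{w_a}E_{ab}.
\]
In particular, $\ell=\ell_a$ gives $E_{aa}$.

Fix $a$, and move the link that defines $\ell_a$ within a small ball in $U$ on which $w_a\neq0$.
By Lemma \ref{lem:five}, the resulting functionals are not all proportional.
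Hence, for some $b\neq a$, the ratio $w_b/w_a$ takes a value $\theta\neq0$ at some $\ell'$.
This ratio is continuous and vanishes at the center of the ball, so it equals $\theta/2$ at some $\ell$.
Then
\[
(\Phi_{a,\ell}E_{bb})(\Phi_{b,\ell'}E_{aa})=\tfrac{\theta}{2}E_{ab}\cdot\tfrac1\theta E_{ba}=\tfrac12E_{aa}
\]
is realizable.
Therefore, so is $\prod_{a=1}^7(I-\frac12E_{aa})=\frac12I$.
\end{proof}

\subsection{The Backbone}

\begin{proposition}
\label{prop:backbone}
There are networks $\mathcal B_L$, $L\geq1$, built from one copy of $\mathcal S$ by adding $n_L-1$ further copies with seven links each, where $n_L<n_{L+1}\leq5n_L$.
They use a fixed finite set of positions, have bounded degrees, and are $\gamma$-stiff for some $\gamma>0$ independent of $L$.
\end{proposition}
\begin{proof}
We use the Margulis--Gabber--Galil expanders \cite[Theorem 8.2]{Hoory}: for every $n$, there is an $8$-regular multigraph on $n^2$ vertices whose adjacency matrix has norm at most $5\sqrt2$ on vectors of mean zero.
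Take one on a set $V_k$ of size $4^k$, for $k=0,\dots,L$, and let $W_k$ be the transition matrix of its $12$-step random walk.
Each row of $W_k$ averages $D\coloneqq8^{12}$ entries, counted with multiplicity.
On vectors of mean zero, its norm is at most $(5\sqrt2/8)^{12}<1/4$.
Fix four-to-one maps $\pi:V_{k+1}\to V_k$.

A binary tree of the gates of Lemma \ref{lem:gate} is a gate whose output field is the mean of its $D$ input fields.
Assign a copy of $\mathcal S$ to the single vertex of $V_0$.
Recursively, assign to $u\in V_{k+1}$ the output of a new gate, whose inputs are the copies at the ends of the $D$ walks from $\pi(u)$.
Inputs may be repeated, since no link joins two inputs.
This defines $\mathcal B_L$.
Each copy at a level $k<L$ is used $4D$ times as an input, so the degrees are bounded.
If the gate has $n_*$ copies besides its inputs, then $n_L=1+n_*(4+\dots+4^L)$, which gives $n_L<n_{L+1}\leq5n_L$.

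To prove stiffness, fix a Euclidean norm on $\s$ and a linear map $f$ from the states of $\mathcal S$ to $\s$ with $f([\xi])=\xi$.
For a state $\bm y$ of the gate, let $f_{\rm out}$ and $f_{{\rm in},j}$ be the values of $f$ on the output and on the inputs.
There is a constant $C$ such that
\begin{equation}
\Big\|f_{\rm out}-\frac1D\sum_jf_{{\rm in},j}\Big\|^2\leq C\|M\bm y\|^2,
\qquad
\|\bm y\|^2\leq C\Big(\|M\bm y\|^2+\sum_j\|f_{{\rm in},j}\|^2\Big).
\label{eq:gate}
\end{equation}
The first inequality holds because its left side vanishes on $\Null M$, and the second because its right side is positive definite.

A state $\bm x$ of $\mathcal B_L$ induces a state on each gate, and each residual appears at most $4D+1$ times among these.
Let $f_k:V_k\to\s$ collect the values of $f$ at level $k$.
Summing the first inequality in \eqref{eq:gate} gives
\[
f_{k+1}=(W_kf_k)\circ\pi+g_{k+1},\qquad
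\|g\|^2\coloneqq\sum_{k=1}^L\|g_k\|^2\leq(4D+1)C\|M\bm x\|^2 .
\]
Split $f_k$ into its constant part $\bar f_k$ and its part $f_k^\perp$ of mean zero.
Both $W_k$ and composition with $\pi$ respect this splitting, and the latter doubles norms.
Therefore,
\[
\|f_{k+1}^\perp\|\leq\tfrac12\|f_k^\perp\|+\|g_{k+1}\|,
\qquad
\|\bar f_k\|\leq\tfrac12\|\bar f_{k+1}\|+\tfrac12\|g_{k+1}\| .
\]
The first recursion contracts forward, and it starts at $f_0^\perp=0$.
The second contracts backward, and by subtracting a state $[\xi]$ from $\bm x$ we may assume that $\bar f_L=0$.
Taking $\ell^2$ norms over $k$ yields $\sum_k\|f_k^\perp\|^2\leq4\|g\|^2$ and $\sum_k\|\bar f_k\|^2\leq\|g\|^2$.
Finally, every robot belongs to some gate.
Summing the second inequality in \eqref{eq:gate} gives $\|\bm x\|^2\leq C'\|M\bm x\|^2$, with $C'$ independent of $L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eigen}}

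We design a network at convenient positions and then move it slightly onto the given configuration.
All constants below depend only on $\rho$ and $\phi$.

\emph{Step 1: the core.}
For each $q\in\mathcal C$, choose a triangle in the interior of $\mathcal C$, parallel to the $e_1e_2$-plane, and orientations that make $q$ visible from its three vertices.
A small closed ball around $q$ is then visible too.
Finitely many such balls $Y_1,\dots,Y_T$ have interiors that cover $\mathcal C$.
Let $U_t\coloneqq\operatorname{int}Y_t\cap\operatorname{int}\mathcal C$, and let $\mathcal S_t$ be a station on the $t$-th triangle with links in $U_t$.
Since $\operatorname{int}\mathcal C$ is connected, the intersection graph of the $U_t$ has a spanning tree, which we root at $1$.

Build $\mathcal B_L$ from $\mathcal S_1$ and $U_1$.
To each of its $n_L$ stations, attach a copy of one fixed block.
This block contains the stations $\mathcal S_2,\dots,\mathcal S_T$, each joined to its parent $\mathcal S_{t'}$ in the tree by seven links in $U_t\cap U_{t'}$.
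By \eqref{eq:span}, these links can be chosen so that the block is pinned.
We call the result the \textit{core}.
Its edges are visible, and it uses a fixed finite set of positions.
By Lemma \ref{lem:attach}, its degrees are bounded above and its stiffness is bounded below, uniformly in $L$.
It has $7a_0$ robots and $12a_0-2$ edges, where $a_0\coloneqq3Tn_L-1$.

\emph{Step 2: the groups.}
If $1/h$ is an even integer, then
\[
\Theta^h_k(y)\coloneqq y+(-1)^{\lfloor y_k/h\rfloor}h\,e_k
\]
is a volume-preserving bijection of $[0,1)^3$ that exchanges adjacent slabs.
For $y\in[0,1)^3$, put
\[
q_1=y,\qquad q_2=\Theta^h_1(y),\qquad q_3=\Theta^h_2(y),\qquad c=\Theta^H_1\Theta^H_3(y),
\]
where $h<H$ and $1/H$ is also an even integer.
Up to translation there are only $16$ such quadruples, and all are regular by \eqref{eq:example}.
Fix $H$ and $h/H$ so small that a camera at $c$, aimed at $q_1$, sees all three points.

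Each $q_a$ lies in some $Y_t$.
The span of the vectors from the three sensing robots of $\mathcal S_t$ to $q_a$ contains the $e_1e_2$-plane, and $q_a-c$ is not in that plane.
Hence, two of these vectors complete $q_a-c$ to a basis.
This defines a $0$-extension of the core with visible edges, which we call the \textit{group} at $y$.
It may use any copies of the required stations.

Two more blocks will adjust $N$ modulo $7$.
The first is a duplicate of a link of $\mathcal S_1$.
The second is a $1$-extension that duplicates a group, except that its two links at $q_1$ are replaced by a bearing to a link of the original group at $q_1$.

These blocks can be chosen with a pinning constant bounded below independently of $y$.
Indeed, fix one of the $16$ shapes and the three balls containing the $q_a$.
The admissible translations of the shape form a compact set, on which the edge lengths are bounded below.
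For each of the finitely many choices of sensing robots, take the smaller of the pinning constants of the group and of its $1$-extension.
The maximum over these choices is continuous in the translation, and it is positive by Lemma \ref{lem:ext}.

\emph{Step 3: a uniform tolerance.}
There are $\delta,\gamma,d_0,s>0$ such that the following statements hold whenever each robot is moved by at most $\delta$, with the orientations fixed.
\begin{enumerate}
\item[(i)] Every edge is visible and has length at least $d_0$.
\item[(ii)] The matrix of bearings of each sensing robot has third singular value at least $s$.
\item[(iii)] The core is $\gamma$-stiff, and each block of Step 2 is $\gamma$-pinned.
\end{enumerate}
Statement (i) follows from compactness.
For (ii), each sensing robot has, before the move, three bearings from a fixed finite list of independent triples.
For (iii), the entries of $M$ change by $O(\delta)$.
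The matrix of the core has a bounded number of nonzero entries in each row and column, and the matrix of a block has bounded size.
Hence, their singular values change by $O(\delta)$.
Note that $\delta$ depends neither on $L$ nor on the number of groups attached to a station.

\emph{Step 4: the count.}
Choose an integer $K\geq2\sqrt3/\delta$ and put $\varepsilon\coloneqq1/(8K^3)$.
Let $N=7a+r$ be large, and take the largest $L$ with $7a_0\leq\varepsilon N$.
Since $n_{L+1}\leq5n_L$, we have $n_L\geq\varepsilon N/(105T)$.
Attach $a-a_0$ groups, located at the first terms of a fixed uniformly distributed sequence in $[0,1)^3$.
Distribute them evenly among the $n_L$ copies of each station, so that all degrees remain bounded.
The network now has $7a$ robots and $12a-2$ edges.

If $r\leq4$, add $r$ duplicate links.
If $r\geq5$, add the $1$-extension, which has five robots and nine edges, and $r-5$ duplicate links.
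By \eqref{eq:b}, the result has $N$ robots and $b(N)$ edges.
Its degrees are at most a constant $\Delta$.

\emph{Step 5: transfer to the given configuration.}
Partition $\mathcal C$ into $K^3$ equal cubic cells.
Define the discrepancy of $N$ points as the sum, over the cells, of the absolute difference between the number of points in the cell and $N/K^3$.
The given configuration has discrepancy $o(N)$.
The maps $\Theta$ preserve uniform distribution, and at most $\varepsilon N+6$ designed robots lie outside the groups.
So the design has discrepancy at most $2\varepsilon N+o(N)$.
For large $N$, both discrepancies are at most $N/(2K^3)$.

Call a designed robot and a given robot compatible if their cells coincide or touch.
A nonempty set of designed robots that occupies $k$ cells has at most $(k+\frac12)N/K^3$ members.
These cells and their neighbors either cover $\mathcal C$ or number at least $k+1$.
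In the latter case, they contain at least $(k+\frac12)N/K^3$ given robots.
By Hall's theorem, there is a perfect matching between compatible robots.
Move each designed robot to its partner, at distance at most $2\sqrt3/K\leq\delta$.
Then (a) and (b) hold.

By (iii) and two applications of Lemma \ref{lem:attach}, first to the groups and then to the remaining blocks, the moved network is $\gamma'$-stiff for a constant $\gamma'>0$.
Let $\bm v\perp\mathcal T$.
Using (ii) and $d_{ij}^2\leq3$, Lemma \ref{lem:lift} extends $\bm v$ to a state $\bm x$ with $\|M\bm x\|^2\leq3s^{-2}\|A\bm v\|^2$.
Hence,
\[
\|\bm v\|^2\leq\min_\xi\|\bm x-[\xi]\|^2\leq\frac{3}{(\gamma's)^2}\|A\bm v\|^2 ,
\]
which is the lower bound in (c).
Finally, by (i) and (b), $A$ has bounded entries and a bounded number of nonzero entries in each row and column.
This gives the upper bound. \hfill$\square$

\begin{remark}
The controller of \cite{Source} uses a weighted eigenvalue.
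The weight of an angle equals $d_{ij}d_{ik}$ when both bearings lie within an inner range and an inner field of view.
If these inner values are positive, we may use them as $\rho$ and $\phi$.
All weights are then at least $d_0^2$, so the weighted eigenvalue of our graph is at least $d_0^2\lambda_-$.
\end{remark}

\begin{remark}
Theorem \ref{thm:eigen} is an existence result.
The graph is a subset of the visible pairs, selected centrally from the positions, and the range is a fixed fraction of the size of the workspace.
The constants and the threshold on $N$ given by the proof are far from practical.
\end{remark}

\section{Conclusions and Future Work}
\label{sec:conclusions}

We measured the gap between bearing rigidity and angle rigidity identified in \cite{Source}.
In $\R^3$, the minimum number of bearings drops from $3N-3$ to exactly $b(N)=12N/7+O(1)$.
For $N\geq13$, unique localization of generic configurations costs at most two more bearings.
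For large equidistributed teams with a fixed range and field of view, a uniform rigidity eigenvalue with bounded degrees costs none.

Several questions remain.
The minimum for generic global angle rigidity is determined here only up to an additive two.
We have not shown that one graph with $b(N)+O(1)$ edges can have the properties of Theorems \ref{thm:global} and \ref{thm:eigen} together, nor that Theorem \ref{thm:eigen} holds with out-degree $12$.
It would also be useful to select and maintain such graphs in a decentralized way while the robots move.

\appendix
\section{Appendix}

\subsection{From angle rates to residuals}

The following lemma is a quantitative form of the lifting step in the proof of \cite[Theorem 1]{Source}.

\begin{lemma}
\label{lem:lift}
Let $i$ be a sensing robot, let $B$ be the matrix with columns $\beta_{ij}$, $j\in\mathcal O_i$, and let $\bm v\in\R^{3N}$.
If $B$ has rank three and third singular value at least $s>0$, then $\omega_i$ can be chosen so that
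\[
\sum_{j\in\mathcal O_i}\frac{\|(M\bm x)_{ij}\|^2}{d_{ij}^2}\leq\frac1{s^2}\sum_{\{j,k\}\subseteq\mathcal O_i}(A\bm v)_{ijk}^2 .
\]
If $B$ consists of two independent columns, the same holds for some $s>0$.
\end{lemma}
\begin{proof}
Let $X$ have columns $\dot\beta_{ij}$, and put $G\coloneqq B^\top X+X^\top B$.
The diagonal of $G$ is zero, so the sum on the right equals $\frac12\|G\|_F^2$.
The left side is $\|X-\Omega B\|_F^2$, where $\Omega$ is the skew-symmetric matrix of $\omega_i$.
After orthogonal changes of basis, $B=[\Sigma\ \ 0]$ with $\Sigma\succeq sI$ diagonal, and $X=[X_1\ \ X_2]$.
The corresponding blocks of $G$ are $G_{11}=\Sigma X_1+X_1^\top\Sigma$ and $G_{12}=G_{21}^\top=\Sigma X_2$.
Choosing $\Omega=\frac12(X_1\Sigma^{-1}-\Sigma^{-1}X_1^\top)$ gives
\[
X-\Omega B=\Sigma^{-1}\big[\tfrac12G_{11}\ \ G_{12}\big],
\]
whose squared norm is at most $\frac12s^{-2}\|G\|_F^2$.

If $B$ has two independent columns, append their unit normal.
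Since the three columns form a basis, we can append a column to $X$ for which all new entries of $G$ vanish.
The first case then applies.
\end{proof}

\end{document}
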